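\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.2cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Finite customer-pool queues with an arbitrary day profile]{Waiting times, up to universal constants, in finite customer-pool queues with an arbitrary day profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a single-server FIFO queue fed by a pool of customers, of fixed or Poisson size, with i.i.d.\ arrival times and i.i.d.\ service times of finite mean. For every arrival-time distribution, a deterministic formula of Pollaczek--Khinchine type gives the mean waiting time of a randomly chosen customer up to universal constant factors. The same holds for the $p$-th moment, with constants depending only on $p$, if service times have a finite $p$-th moment. As an application we determine, up to universal constants, the optimal and equilibrium waiting times under symmetric strategies in the Glazer--Hassin arrival game. For service times of finite variance, its price of anarchy with the worst closing time is of order $n^{1/3}$ in the pool size $n$.
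\end{abstract}

\maketitle

\section{Introduction}
In the model of this paper a single server works through the jobs of a finite pool of customers. Each customer comes once, at an epoch drawn independently from a common distribution $F$, the \emph{day profile}. Service times are independent and identically distributed (i.i.d.). The size of the pool is either fixed, which gives the $\Delta_{(i)}$/G/1 queue, or Poisson, which gives the M$_t$/G/1 queue. The profile may have atoms and gaps, and the load may cross the critical level any number of times, on any time scale.

We look for one time-domain formula that describes the waiting time $W$ of a randomly chosen customer for all such profiles. Suppose that this customer competes with $n$ others (on average, in the Poisson case), and let the service time $B$ have mean $1$. With $A,A'\sim F$ and $B$ independent, let $g$ be the non-decreasing solution of
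\begin{equation}\label{clock}
g(s)+n\,\E\min\{B,(g(s)-g(A))^+\}=s,\qquad s\ge0 .
\end{equation}
We prove that, for every $n$, $F$ and distribution of $B$,
\begin{equation}\label{main}
\frac1{48}\;\le\;\frac{\E W}{\tfrac n2\,\E\big(B-|g(A)-g(A')|\big)^+}\;\le\;\frac{21}{4}.
\end{equation}
No stability condition or second moment is needed, and no limit is taken. The denominator is the mean workload found on arrival in an infinite-server queue that runs on the clock $g$. This workload turns out to determine the higher moments of $W$ too.

Earlier work falls into two groups. (i)~For finite pools, Boxma, Kella and Mandjes \cite{BKM} give exact recursions for transforms of the queue length, workload and waiting times when interarrival times are independent and exponential. This includes the exponential day profile; see also \cite{RUT}. Hayashi, Inoue and Takine \cite{HIT} express the queue-length distribution through a Poisson-fed model and compute it in the piecewise Markovian case. Fluid and diffusion limits for a growing pool are in \cite{BET,BHL,HON}. (ii)~For time-varying Poisson input there are separate expansions for underloaded, critical and overloaded periods \cite{MM}, the pointwise stationary approximation \cite{WH}, robust queueing approximations \cite{WY}, and upper bounds by comparison with constant-rate queues \cite{BJ,ROL}. Closest to \eqref{main} is the fluid flow approximation of \cite{AG,WTB}, to which \eqref{clock} reduces for exponential service. For general service, \eqref{clock} is a time change of the kind used for fluid processor-sharing queues \cite{CKW}, with one permanent customer added. We know of no earlier two-sided estimate that is uniform in the profile, even for exponential service.

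Such uniformity matters when the profile is itself the unknown. In the game of Glazer and Hassin \cite{GH}, customers choose when to join a queue with fixed opening hours. Hassin and Kleiner \cite{HK} compare the equilibrium with the socially optimal profile numerically, for exponential service; see the survey \cite{RH}. In the variant with tardiness costs and exponential service, the price of anarchy tends to $2$ as the pool grows \cite{JS}. We find that in the original game it is unbounded, and identify its worst-case order.

\smallskip

The paper proceeds as follows. Section \ref{sec:model} sets up the model. Sections \ref{sec:up} and \ref{sec:low} prove the two halves of \eqref{main}, the first by a stopping argument and a maximal inequality, the second by following the larger of two independent copies of the queue. Section \ref{sec:mom} treats higher moments and Section \ref{sec:game} the game. Section \ref{sec:spec} shows that for the initially empty M$_t$/M/1 queue, the integrated mean queue length always lies between $1/5$ and $3$ times its fluid flow approximation. We do not claim that any of the constants is sharp, and we do not treat the general interarrival rates or the fixed number of initial customers allowed in \cite{BKM}.

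\section{Model, notation, and objective}\label{sec:model}
This section fixes the model, constructs $g$, and collects three tools. We write $a^+=\max(a,0)$, and $|\cdot|$ for the Lebesgue measure of a set. The service time $B$ is almost surely (a.s.) positive with finite mean, and time is measured so that $\E B=1$. For $p\ge1$ with $\E B^p<\infty$ put
\[
h_p(s):=\E\big[((B-s)^+)^p\big],\qquad h:=h_1 .
\]
These functions are convex and non-increasing, and $h$ is $1$-Lipschitz with $h(0)=1$.

The pool consists of a tagged customer, numbered $0$, and $N$ others. In the \emph{fixed pool} $N=n$ is a positive integer. In the \emph{Poisson pool} $N$ is Poisson with mean $n>0$. Unless indicated otherwise, statements apply to both. The arrival times $A_i$ have distribution $F$ on $[0,\infty)$, the service times $B_i$ are distributed as $B$, and all these variables are independent. The system starts empty and serves in order of arrival (FIFO), with ties broken at random. The waiting time of customer $0$ is $W$.

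It is convenient to give the customers independent \emph{labels} $U_i$, uniform on $(0,n)$, to put $A_i=t(U_i)$ with $t(u):=\inf\{s:nF(s)>u\}$, and to serve in order of label. Let $X[v,u]$ be the total service time of the untagged customers with labels in $[v,u]$, and similarly for other intervals. If $U_0=u$, the tagged customer enters service at time $D(u)$ and waits $W(u)$, where
\begin{equation}\label{DW}
D(u):=\sup_{0<v\le u}\big(t(v)+X[v,u]\big),\qquad W(u):=D(u)-t(u).
\end{equation}
We set $\omega(u):=\E W(u)$ and $b(u):=t(u)-u$. For a function $y$ of the label we abbreviate $\Delta y=y(u)-y(v)$. The symbol $\int$ without limits denotes integration over $(0,n)$, and $\iint$ integration over $0<v<u<n$. Thus $n\E W=\int\omega$.

In terms of $x=g\circ t$, Eqn.\ \eqref{clock} reads
\begin{equation}\label{xeq}
x(u)=b(u)+w(u),\qquad w(u):=\int_0^u h(\Delta x)\dd v .
\end{equation}
To solve it, fix $u_0<n$ and define, for bounded measurable $z$ on $(0,u_0]$,
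\[
\Phi z(u):=\frac1{n+1}\Big(b(u)+nz(u)+\int_0^uh(\Delta z)\dd v\Big).
\]
The map $\Phi$ is order preserving, and $\Phi(z+a)=\Phi z+an/(n+1)$ for constants $a$. It is therefore a contraction in the supremum norm. If $z$ is non-decreasing, then so is
\[
(n+1)\Phi z(u)=t(u)+nz(u)-\int_0^{u_0}\E\min\{B,(z(u)-z(v))^+\}\dd v .
\]
Hence \eqref{xeq} has a unique solution $x$ that is bounded on each $(0,u_0]$. It is non-decreasing, and $x\ge b(0+)\ge0$. The function $\xi\mapsto\xi+\int\E\min\{B,(\xi-x(v))^+\}\dd v$ has slopes in $[1,n+1]$ and maps $x(u)$ to $t(u)$, so its inverse $g$ solves \eqref{clock}. Conversely, any non-decreasing solution of \eqref{clock} yields a solution $g\circ t$ of \eqref{xeq}, and thus equals this inverse. We have shown the following.

\begin{lemma}\label{lem:clock}
Eqn.\ \eqref{clock} has a unique non-decreasing solution $g$. The function $x=g\circ t$ solves \eqref{xeq}, and $\Delta t\le(n+1)\Delta x$ for $v<u$. If $z$ is bounded and measurable, and $z(u)\ge b(u)+\int_0^uh(\Delta z)\dd v$ on $(0,u_0]$, then $x\le z$ on $(0,u_0]$.
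\end{lemma}

Our objective is to compare $W$ with
\begin{equation}\label{V}
V:=\sum_{i:\,U_i<U_0}\big(B_i-g(A_0)+g(A_i)\big)^+,\qquad
\E V=\frac1n\int w=\frac n2\,\E\big(B-|g(A)-g(A')|\big)^+ .
\end{equation}
Given $U_0$, each of the other customers contributes to $V$ independently. We use three tools.

\begin{itemize}
\item[$\circ$] \emph{Decomposition.} For $v<u$ let
\[
I(v,u):=\sup_{v<s\le u}\big(t(s)-t(v)-X(v,s)\big)=W^v(u)-X(v,u]+\Delta t,
\]
where $W^v(u)$ is the value of $W(u)$ after deleting all customers with label at most $v$. Note that $I(v,u)$ is non-negative and non-decreasing in $u$. Adding the customers in decreasing order of label, we see from \eqref{DW} that, if $u$ is not the label of an untagged customer,
\begin{equation}\label{dec}
W(u)=\sum_{i\ge1:\,U_i<u}\big(B_i-I(U_i,u)\big)^+ .
\end{equation}
This is the familiar splitting of the workload under preemptive last-in-first-out service \cite{CN}. Put $\delta=1/n$ for the fixed pool and $\delta=0$ for the Poisson pool. Given $U_i=v$, the mean of $X(v,u]$ is $(1-\delta)(u-v)$, and that of $W^v(u)$ is at most $\omega(u)$. Superadditivity of $a\mapsto a^p$ and Jensen's inequality therefore give
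\begin{equation}\label{jensen}
\E W(u)^p\ge\int_0^uh_p\big(\omega(u)+\Delta b+\delta(u-v)\big)\dd v .
\end{equation}

\item[$\circ$] \emph{Poissonization.} An extra customer with label $v<u$ and service time $\beta$ raises $W(u)$ by $(\beta-(I(v,u)-W(v))^+)^+$. Both this amount and $W(u)$ grow when further customers are added. Hence $\E[W(u)^p\,|\,N=k]$ is convex in $k$. By Jensen's inequality, $\E W(u)^p$ is no larger in the fixed pool than in the Poisson pool.

\item[$\circ$] \emph{Energy.} For non-decreasing $y$ and $\beta>0$ put
\[
\En_\beta(y):=\iint(\beta-\Delta y)^+,\qquad \En(y):=\E\,\En_B(y)=\iint h(\Delta y),
\]
so that $\En(x)=n\E V$. By Fubini's theorem,
\begin{equation}\label{square}
2\En_\beta(y)=\int_{\mathbb R}\varphi(s)^2\dd s,\qquad\varphi(s):=|\{u:s<y(u)\le s+\beta\}| .
\end{equation}
Cutting the window $(s,s+\beta]$ into three equal parts and applying the triangle inequality in $L^2$, we find
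\begin{equation}\label{triple}
\En_\beta(y)\le9\,\En_{\beta/3}(y)=3\,\En_\beta(3y).
\end{equation}
\end{itemize}

\begin{remark}
If all customers arrive together, then $V=W$. At the other extreme, take a constant load $\rho<1$, so that $t(u)=u/\rho$, and let the labels range over all of $\mathbb R$. Then \eqref{xeq}, with lower limit $-\infty$, is solved by the constant $w=\rho\,\E B^2/(2(1-\rho))$. This is the Pollaczek--Khinchine mean. \hfill$\Diamond$
\end{remark}

\section{Upper bound on the mean waiting time}\label{sec:up}
Let $y$ be non-decreasing and bounded from below on $(0,n)$. For $r\ge0$ define
\[
L^+_u(r):=|\{v>u:y(v)-y(u)\le r\}|,\qquad L^-_u(r):=|\{v<u:y(u)-y(v)\le r\}| .
\]
Let $\hat L^\pm_u$ be the pointwise infimum of all functions $\alpha+\theta r$, with $\theta>0$, that majorize $L_u^\pm$ on $[0,\infty)$. Put
\[
K^\pm_\beta(u):=\int_0^\beta\hat L^\pm_u(a)\dd a,\qquad K^\pm(u):=\E K_B^\pm(u).
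\]
We show that $K^+$ controls the queue and that $K^-$ controls $w$. We then estimate their integrals.

\begin{itemize}
\item[$\circ$] \emph{The queue.} Let $Z(u)$ and $\tilde I(v,u)$ be the counterparts of $W(u)$ and $I(v,u)$ when $t(u)$ is replaced by $y(u)+u$. If $y\ge b$, then \eqref{DW} gives
\begin{equation}\label{WZ}
W(u)\le y(u)-b(u)+Z(u).
\end{equation}
Consider the Poisson pool. Fix $v$ and $a>0$, and let $\tau_a$ be the infimum of those $u\in(v,n)$ with $\tilde I(v,u)>a$, or $n$ if there are none. Let $\alpha+\theta r$ majorize $L_v^+$. For $v<s<\tau_a$,
\[
s-v\le L_v^+(y(s)-y(v))\le\alpha+\theta\big(a+X(v,s)-(s-v)\big).
\]
Hence $\tau_a-v\le\alpha+\theta(a+X(v,\tau_a]-(\tau_a-v))$. The process $X(v,s]-(s-v)$ is a martingale in $s$, and $\tau_a$ is a bounded stopping time. Thus $\E[\tau_a-v]\le\alpha+\theta a$, and so $\E[\tau_a-v]\le\hat L_v^+(a)$. We conclude that, in the Poisson pool,
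\begin{equation}\label{wald}
\int_v^n\E\big(\beta-\tilde I(v,u)\big)^+\dd u=\int_0^\beta\E[\tau_a-v]\dd a\le K_\beta^+(v).
\end{equation}
With \eqref{dec} this yields $\int\E Z(u)\dd u\le\int K^+$. By Poissonization, the last inequality also holds in the fixed pool.

\item[$\circ$] \emph{The function $w$.} Let $y\ge b$ and fix $u$. Let $\hat y$ be the infimum of the affine majorants of $y$ on $(0,u]$. It is concave and non-decreasing, with $\hat y(u)=y(u)$. By concavity,
\[
\zeta(v):=\int_0^vh\big(\hat y(v)-\hat y(v-s)\big)\dd s
\]
is non-decreasing. The increments of $z=\hat y+\zeta$ are therefore at least those of $\hat y$, so $z$ satisfies the condition in Lemma \ref{lem:clock}. It follows that $x(u)\le y(u)+\zeta(u)$.

If $\alpha+\theta r$ majorizes $L_u^-$, then $y(v)\le y(u)-(u-v-\alpha)/\theta$ for all $v\le u$. The right-hand side is affine in $v$, so it also majorizes $\hat y$. Hence $|\{v<u:y(u)-\hat y(v)\le a\}|\le\hat L_u^-(a)$. Integrating over $a\in(0,B)$ and taking expectations gives $\zeta(u)\le K^-(u)$, that is,
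\begin{equation}\label{wK}
w(u)\le y(u)-b(u)+K^-(u).
\end{equation}

\item[$\circ$] \emph{The integrals.} We claim that
\begin{equation}\label{kappa}
\int K_\beta^\pm\le\kappa\,\En_\beta(y),\qquad\kappa:=\frac32+\frac3{\log3}<4.24 .
\end{equation}
By reflection and scaling it suffices to treat $K_1^+$. Put $e(u):=\int_u^n(1-y(v)+y(u))^+\dd v$, so that $\int e=\En_1(y)$. Let $\varphi$ be as in \eqref{square} with $\beta=1$, and let $\varphi^*(s):=\sup_{r>0}r^{-1}\int_s^{s+r}\varphi$. The one-sided maximal inequality \cite{HL} states that $\|\varphi^*\|_2\le2\|\varphi\|_2$.

Fix $\theta\in[0,1]$. A label $v>u$ with $d:=y(v)-y(u)\le r$ contributes $\min(1,d+\theta)$ to the integral of $\varphi$ over $[y(u)-\theta,y(u)+r]$. Since $1-\min(1,d+\theta)\le(1-\theta)(1-d)^+$,
\[
L_u^+(r)\le(r+\theta)\,\varphi^*(y(u)-\theta)+(1-\theta)\,e(u).
\]
This bound is affine in $r$, whence $K_1^+(u)\le(\theta+\frac12)\varphi^*(y(u)-\theta)+(1-\theta)e(u)$. Divide by $\theta+\frac12$ and integrate over $\theta$ and $u$ to get
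\[
\log3\int K_1^+\le\int_{\mathbb R}\varphi\,\varphi^*+\big(\tfrac32\log3-1\big)\En_1(y).
\]
As $\int_{\mathbb R}\varphi\varphi^*\le2\|\varphi\|_2^2=4\En_1(y)$, this proves \eqref{kappa}.
\end{itemize}
The three steps combine into the following result, the last part of which is the case $y=x$.

\begin{proposition}\label{prop:up}
For every non-decreasing $y\ge b$,
\begin{equation}\label{var}
\max\{n\E W,\;n\E V\}\le\int(y-b)+\kappa\,\En(y).
\end{equation}
In particular, $\E W\le(1+\kappa)\,\E V$.
\end{proposition}

\section{Lower bound on the mean waiting time}\label{sec:low}
We now construct a function $y$ for which the right-hand side of \eqref{var} is at most $48\,n\E W$. The service-time distribution enters through the decreasing function
\[
\psi(r):=\E\,\frac{B^2}{B+r},\qquad r\ge0 .
\]
For i.i.d.\ non-negative $Y,Y'$ with finite mean, it satisfies
\begin{equation}\label{psi}
\psi(r)\ge\frac1{1+r},\qquad\int_0^rh(s)\dd s\le\frac98\,r\psi(r),\qquad\E h(|Y-Y'|)\ge\frac89\,\psi(2\E Y).
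\end{equation}
The first inequality is Jensen's. For the second, condition on $B$ and write $r=\theta B$. It then reduces to $(1-\theta/2)(1+\theta)\le9/8$ for $\theta\le1$, and to $\theta/(1+\theta)\ge4/9$ for $\theta\ge1$. For the third, note that a probability density $f$ on $[0,\infty)$ with mean $\mu$ obeys $2\mu\le\int_0^\infty(3\mu-s)^+f(s)\dd s\le3\mu^{3/2}\|f\|_2$. Apply this to $f(s)=\PP(s-\beta<Y\le s)/\beta$, for which $\mu=\E Y+\beta/2$ and $\beta^2\|f\|_2^2=\E(\beta-|Y-Y'|)^+$, and average over $\beta=B$.

Let $W'(\cdot)$ and $D'(\cdot)$ belong to an independent copy of the pool. Put
\begin{equation}\label{ydef}
m(u):=\E\max\{W(u),W'(u)\},\qquad y(u):=b(u)+m(u)+4\int_0^u\frac{\omega(s)}{n-s}\dd s .
\end{equation}
Since $\omega\le m\le2\omega$, we have $y\ge b$ and $\int(y-b)\le6\int\omega$. The function $y$ has two further properties.

\begin{itemize}
\item[$\circ$] \emph{It increases quickly where waiting times are short.} The process $\max\{D(s),D'(s)\}$ is non-decreasing, with mean $s+b(s)+m(s)$. Almost surely, $t$ is continuous at every label. At a label $s=U_i$ of the first copy, the process then jumps by $(B_i-(W'(s-)-W(s-))^+)^+$, and symmetrically for the second copy.

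Let $\chi(s)$ be the stochastic intensity of the labels of the first copy. In the Poisson pool $\chi=1$. In the fixed pool $\chi(s)$ is the number of untagged labels in $[s,n)$, divided by $n-s$. In both cases it has mean $1$ and variance at most $1/(n-s)$. Counting only the jumps at labels, we obtain
\[
u-v+\Delta b+\Delta m\ge\int_v^u2\,\E\big[\chi(s)\,G_s(W(s))\big]\dd s,\qquad G_s(a):=\E h\big((W'(s)-a)^+\big).
\]
By symmetry and \eqref{psi},
\[
2\,\E G_s(W(s))=1+\E h(|W(s)-W'(s)|)\ge1+\tfrac89\psi(2\omega(s)).
\]
On $[0,\infty)$ the function $G_s$ takes values in an interval of length $\min\{1,\omega(s)\}$. Also $\min\{1,\omega\}^2\le3\omega/(1+2\omega)\le3\omega\psi(2\omega)$. Therefore
\[
2\,\big|{\rm Cov}\big(\chi(s),G_s(W(s))\big)\big|\le\frac{\min\{1,\omega(s)\}}{\sqrt{n-s}}\le\frac29\psi(2\omega(s))+\frac{4\omega(s)}{n-s}.
\]
The last three displays give, for $v<u$,
\begin{equation}\label{near}
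\Delta y\ge\frac23\int_v^u\psi(2\omega(s))\dd s .
\end{equation}

\item[$\circ$] \emph{It controls the argument of $h$ in \eqref{jensen}.} By \eqref{ydef},
\[
\omega(u)+\Delta b+\delta(u-v)\le\Delta y+2\omega(v)+\delta\int_v^u(1-4\omega(s))\dd s .
\]
Since $\delta\le1$ and $1-4\omega\le\psi(2\omega)$, the last term is at most $\frac32\Delta y$ by \eqref{near}. Hence
\begin{equation}\label{far}
\omega(u)\ge\int_0^uh\big(3\Delta y+2\omega(v)\big)\dd v .
\end{equation}
\end{itemize}

It remains to remove the shift $2\omega(v)$ from \eqref{far}. The function $k_r(s):=h(3|s|)-h(3|s|+2r)$ is non-negative and non-decreasing in $r$. By \eqref{psi}, its integral over $\mathbb R$ is $\frac23\int_0^{2r}h\le\frac32r\psi(2r)$. By \eqref{near}, the image under $y$ of Lebesgue measure on $\{\omega\le r\}$ has density at most $3/(2\psi(2r))$. Assigning each pair of labels to the one at which $\omega$ is larger, we get
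\[
\iint k_{\omega(v)}(\Delta y)\le\int_0^n\int_{\{v:\,\omega(v)\le\omega(u)\}}k_{\omega(u)}(\Delta y)\dd v\dd u\le\frac94\int\omega .
\]
Together with \eqref{far} this shows that $\En(3y)\le\frac{13}4\int\omega$, and then $\En(y)\le\frac{39}4\int\omega$ by \eqref{triple}. Since $6+\frac{39}4\kappa<48$, Proposition \ref{prop:up} yields our main result.

\begin{theorem}\label{thm:mean}
For every fixed or Poisson pool, every day profile $F$ on $[0,\infty)$, and every service-time distribution with $\E B=1$,
\[
\tfrac1{48}\,\E V\le\E W\le\tfrac{21}4\,\E V,
\]
where $\E V=\frac n2\,\E(B-|g(A)-g(A')|)^+$ and $g$ is given by \eqref{clock}.
\end{theorem}

\begin{remark}
The proof also shows that the infimum over $y$ of the right-hand side of \eqref{var} lies between $n\E W$ and $48\,n\E W$. Finding this infimum is a deterministic convex problem. \hfill$\Diamond$
\end{remark}

\begin{remark}
Averaging over the arrival time of the tagged customer is essential. Let $B$ be exponential, and let $F$ put mass $\frac12$ at each of $0$ and $n/2$. At $u=n/2$ we have $\omega(u)=\E(X(0,u]-u)^+$, which is of order $\sqrt n$. On the other hand $w(u)=\frac n2{\rm e}^{-w(u)}$, so $w(u)$ is of order $\log n$. \hfill$\Diamond$
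\end{remark}

\section{Higher moments}\label{sec:mom}
Let $p>1$ and $\E B^p<\infty$. In this section $\lesssim$ and $\asymp$ hide constants that depend only on $p$, and $\|\cdot\|_p$ is the norm of $L^p(0,n)$. Put $\En^{(p)}(y):=\iint h_p(\Delta y)$. For $s\ge0$,
\[
h_p(s)=\int_0^\infty(\beta-s)^+\pi({\rm d}\beta),\qquad\pi({\rm d}\beta):=p(p-1)\,\E\big[(B-\beta)^{p-2};B>\beta\big]\dd\beta,
\]
so we can integrate \eqref{triple}, \eqref{wald} and \eqref{kappa} against $\pi$. Rosenthal's inequality \cite{ROS} states that $\E(\sum\xi_i)^p\asymp(\sum\E\xi_i)^p+\sum\E\xi_i^p$ for independent $\xi_i\ge0$. It extends to compound Poisson sums by binomial approximation. Applying it to $V$, given $U_0$, we have
\begin{equation}\label{ros}
n\E V^p\asymp\|w\|_p^p+\En^{(p)}(x).
\end{equation}

We first need an $L^p$ substitute for \eqref{kappa}. For $f\ge0$ let $Mf(u)$ be the supremum of the averages of $f$ over subintervals of $(0,n)$ with endpoint $u$, and put $f^\#:=(M\sqrt f)^2$. The Fefferman--Stein inequality \cite{FS} states that $\|(\sum_j(Mf_j)^2)^{1/2}\|_q\le C_q\|(\sum_jf_j^2)^{1/2}\|_q$ for $1<q<\infty$. With $q=2p$ it gives
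\begin{equation}\label{FS}
\Big\|\sum\nolimits_jf_j^\#\Big\|_p\lesssim\Big\|\sum\nolimits_jf_j\Big\|_p .
\end{equation}
Given a non-decreasing $y$ and a bounded measurable $\sigma\ge0$, define
\[
P_\beta(u):=\int_0^u\big(\beta-3\Delta y-2\sigma(v)\big)^+\dd v .
\]
From \eqref{FS} we get $\|\E P_B^\#\|_p\lesssim\|\E P_B\|_p$, first for discrete $B$ and then, by monotone convergence, for all $B$.

The labels counted by $L_u^\pm(r)$ form an interval with endpoint $u$, say of length $\ell>0$. By Markov's inequality, its subset $\mathcal G$ on which $\sigma\le4\sigma^\#(u)$ has measure at least $\ell/2$. Suppose that $\beta\ge16\sigma^\#(u)$, so that $2\sigma\le\beta/2$ on $\mathcal G$. Cut $\mathcal G$ into $k\le1+12r/\beta$ pieces $\mathcal G_j$, on each of which $y$ varies by at most $\beta/12$. Then $P_\beta(v)\ge\frac\beta4|\mathcal G_j\cap(0,v)|$ for $v\in\mathcal G_j$, and thus
\[
\ell\sqrt{P_\beta^\#(u)}\ge\int_{\mathcal G}\sqrt{P_\beta}\ge\frac{\sqrt\beta}3\sum_j|\mathcal G_j|^{3/2}\ge\frac{\sqrt\beta}{3\sqrt k}\Big(\frac\ell2\Big)^{3/2}.
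\]
So $L_u^\pm(r)\le72(1+12r/\beta)P_\beta^\#(u)/\beta$, which is affine in $r$. It follows that
\begin{equation}\label{block}
K_\beta^\pm(u)\le504\,P_\beta^\#(u)\qquad\text{whenever }\beta\ge16\sigma^\#(u).
\end{equation}
We now compare $W$ and $V$ in three steps.

\begin{itemize}
\item[$\circ$] \emph{The bound $\E W^p\lesssim\E V^p$.} Take $y=x$ and $\sigma=0$. Then $\E P_B\le w$, and \eqref{block} gives
\begin{equation}\label{Kx}
\|K^+\|_p\lesssim\|w\|_p .
\end{equation}
By Poissonization we may work with the Poisson pool. Write $Z(u)=\sum_i\xi_i$ as in \eqref{dec}, with $\xi_i=(B_i-\tilde I(U_i,u))^+$. The terms with label below $U_i$ add up to at most $Z_i$, the waiting time of customer $i$ in the queue that defines $Z$. Telescoping gives $Z(u)^p\lesssim\sum_i(\xi_i^p+\xi_iZ_i^{p-1})$. Given $U_i=v$, the variable $Z_i$ is distributed as $Z(v)$ and is independent of $\xi_i$. By \eqref{wald}, \eqref{kappa} and H\"older's inequality, the finite quantity $S:=\int\E Z(u)^p\dd u$ therefore satisfies
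\[
S\lesssim\En^{(p)}(x)+\int\E Z(v)^{p-1}K^+(v)\dd v\le\En^{(p)}(x)+S^{1-1/p}\|K^+\|_p .
\]
By \eqref{Kx}, $S\lesssim\En^{(p)}(x)+\|w\|_p^p$. The claim follows from \eqref{WZ} and \eqref{ros}.

\item[$\circ$] \emph{The bound $\|w\|_p^p\lesssim n\E W^p$.} Take $y$ from \eqref{ydef} and $\sigma=\omega$, so that $\E P_B\le\omega$ by \eqref{far}. Restricting the integral in \eqref{near} to $\mathcal G$ gives $L_u^-(r)\le3r/\psi(8\omega^\#(u))$. For $\beta<16\omega^\#(u)$ we thus have
\[
K_\beta^-(u)\le\frac{3\beta^2}{2\psi(8\omega^\#(u))}\le\frac{36\,\omega^\#(u)}{\psi(8\omega^\#(u))}\cdot\frac{\beta^2}{\beta+8\omega^\#(u)} .
\]
Combined with \eqref{block}, this yields $K^-\le36\,\omega^\#+504\,\E P_B^\#$, and so $\|K^-\|_p\lesssim\|\omega\|_p$. Hardy's inequality gives $\|y-b\|_p\le(2+4p)\|\omega\|_p$. By \eqref{wK}, $\|w\|_p^p\lesssim\|\omega\|_p^p\le n\E W^p$.

\item[$\circ$] \emph{The bound $\En^{(p)}(x)\lesssim n\E W^p$.} We have $\Delta b=\Delta x-w(u)+w(v)$, and Lemma \ref{lem:clock} gives $u-v=\Delta t-\Delta b\le n\Delta x+w(u)$. The argument of $h_p$ in \eqref{jensen} is thus at most $3\Delta x+a$, where $a:=\omega(u)+w(v)$. Apply the inequality $z^p\le2^p((z-a)^+)^p+(2a)^{p-1}z$ to $z=(B-3\Delta x)^+$. With \eqref{triple}, and with $K^+$ again belonging to $y=x$, we obtain
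\[
\En^{(p)}(x)\le3\,\En^{(p)}(3x)\lesssim n\E W^p+\int\omega^{p-1}w+\int w^{p-1}K^+ .
\]
Here we used $\int_v^nh(\Delta x)\dd u\le K^+(v)$. By H\"older's inequality, \eqref{Kx} and the previous step, both integrals are $\lesssim n\E W^p$.
\end{itemize}
In view of \eqref{ros}, we have proved the following.

\begin{theorem}\label{thm:mom}
For each $p\ge1$ there is a constant $C_p$, depending only on $p$, such that
\[
C_p^{-1}\,\E V^p\le\E W^p\le C_p\,\E V^p
\]
for every fixed or Poisson pool, every $F$ on $[0,\infty)$, and every $B$ with $\E B=1$ and $\E B^p<\infty$.
\end{theorem}

\section{Optimal and equilibrium day profiles}\label{sec:game}
We turn to the game of \cite{GH}, with general service times. The server opens at time $0$ and serves everyone who has arrived by the closing time $T\ge0$. Customers may queue before opening, so $F$ is now a distribution on $(-\infty,T]$. Accordingly, $t(v)$ is replaced by $t(v)^+$ in the definition of $D(u)$.

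Let $c(s)$ be the mean waiting time of a tagged customer who arrives at $s$ while the others use $F$. We call $F$ a \emph{symmetric equilibrium with cost} $c_{\rm eq}$ if $c(s)\ge c_{\rm eq}$ for all $s\le T$, with equality $F$-almost everywhere. The \emph{optimal cost} $c_{\rm opt}$ is the infimum of $\E W$ over all common profiles $F$. With $d_r:=(r+n-T)^+$, we compare these costs with
\[
R_{\rm eq}:=\inf_{r\ge0}\{n\psi(r)+d_r\},\qquad R_{\rm opt}:=\inf_{r\ge0}\{n\psi(r)+d_r^2/n\} .
\]
By continuity, both infima may be restricted to $r>0$.

Two estimates are used for both costs. First, let $Z_r$ be the process $Z$ belonging to $y(u)=ru/n$. Then $L_v^+(a)\le n\min\{1,a/r\}$. In the Poisson pool the law of $\tilde I(v,u)$ depends only on $u-v$, so \eqref{dec}, \eqref{wald} and \eqref{psi} give
\begin{equation}\label{unif}
\E Z_r(u)\le K^+(n-u)\le\frac nr\int_0^rh(s)\dd s\le\frac98\,n\psi(r).
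\end{equation}
Poissonization extends this to the fixed pool. Second, \eqref{square} and the Cauchy--Schwarz inequality on $[-\beta,r]$ show that
\begin{equation}\label{cap}
\En(x)\ge\tfrac12u^2\psi(r)\qquad\text{if }x\le r\text{ on }(0,u).
\end{equation}

\begin{itemize}
\item[$\circ$] \emph{The optimum.} For the profile $t(u)=\min\{T,(1+r/n)u\}$, Eqns.\ \eqref{WZ} and \eqref{unif} give $\E W\le\frac98n\psi(r)+d_r^2/(2n)$. Hence $c_{\rm opt}\le\frac98R_{\rm opt}$.

For a lower bound we may assume that $F$ lives on $[0,T]$, since replacing $t$ by $t^+$ reduces waiting. Put $r=x(n-)$. Then $n\ge w(n-)\ge d_r$, and \eqref{xeq} implies that $w(u)\ge w(n-)-(n-u)$. So $\En(x)=\int w\ge d_r^2/2$. Averaging this with \eqref{cap} gives $\E V\ge R_{\rm opt}/4$, and Theorem \ref{thm:mean} gives $c_{\rm opt}\ge R_{\rm opt}/192>0$.

\item[$\circ$] \emph{The equilibrium equations.} Let $\bar D$ be the time at which the untagged customers, on their own, would all have left, with $\bar D=0$ if $N=0$. An equilibrium has no atoms, since $c(s)>c(s-)$ at an atom $s$. Hence $\E D(u)-t(u)=c_{\rm eq}$ for almost every $u$, and by right-continuity for all $u$. Letting $u\uparrow n$, we find
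\[
0<c_{\rm opt}\le c_{\rm eq}=\E(\bar D-t(n-))^+\le c(T)=\E(\bar D-T)^+ ,
\]
which forces $t(n-)=T$. Thus
\begin{equation}\label{eq}
t(u)=\E D(u)-c_{\rm eq},\qquad\E D(n-)=T+c_{\rm eq}.
\end{equation}
Observe also that, for any profile, $\E D(u)-u$ is non-negative and non-decreasing.

An equilibrium exists; related existence results are in \cite{BR,JS}. Indeed, the non-decreasing functions $t:(0,n)\to[-n,T]$ form a convex compact subset of $L^1$. The map $t\mapsto\E D(\cdot)-\E(\bar D-T)^+$ sends this set into itself, and is continuous by dominated convergence. By Schauder's theorem it has a fixed point. There $t(u)-u$ is non-decreasing, so $F$ has no atoms and $c(\cdot)$ is continuous. Moreover, $c(\cdot)$ equals $c(T)$ on the support of $F$ and is non-increasing on every interval without arrivals. Hence $c(s)\ge c(T)$ for all $s\le T$.

\item[$\circ$] \emph{The equilibrium cost.} Fix $r>0$ and put $\Theta:=\sup_u\{\E D(u)-(1+r/n)u\}$. By \eqref{eq}, $\Theta\ge c_{\rm eq}-d_r$ and $t(v)^+\le(\Theta-c_{\rm eq})^++(1+r/n)v$. The latter gives
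\[
D(u)\le(\Theta-c_{\rm eq})^++(1+r/n)u+Z_r(u).
\]
From \eqref{unif} we get $c_{\rm eq}-d_r\le\min\{\Theta,c_{\rm eq}\}\le\frac98n\psi(r)$. Hence $c_{\rm eq}\le\frac98R_{\rm eq}$.

Conversely, let $b$, $x$ and $w$ belong to the profile $t^+$. Theorem \ref{thm:mean} gives $\En(x)=\int w\le48nc_{\rm eq}$, so $w(u)\le96c_{\rm eq}$ for some $u\ge n/2$. Also $b(u)\le\E D(u)-u\le T+c_{\rm eq}-n$. Therefore $x\le r:=T-n+97c_{\rm eq}$ on $(0,n/2)$. Now $d_r=97c_{\rm eq}$, and $n\psi(r)\le384c_{\rm eq}$ by \eqref{cap}.
\end{itemize}
We have arrived at the following result.

\begin{theorem}\label{thm:game}
For every fixed or Poisson pool, every $T\ge0$ and every $B$ with $\E B=1$, a symmetric equilibrium exists. The cost of any symmetric equilibrium and the optimal cost satisfy
\[
\tfrac1{481}R_{\rm eq}\le c_{\rm eq}\le\tfrac98R_{\rm eq},\qquad\tfrac1{192}R_{\rm opt}\le c_{\rm opt}\le\tfrac98R_{\rm opt}.
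\]
A uniform profile, supplemented if necessary by an atom at $T$, is optimal among common profiles up to a universal factor.
\end{theorem}

The price of anarchy $c_{\rm eq}/c_{\rm opt}$ is thus $R_{\rm eq}/R_{\rm opt}$, up to universal constants. To find its worst case, let $r_n\in(0,n]$ be the unique solution of $r^2=n^2\psi(r)$. At $T=n-r_n$ we have $R_{\rm eq}\ge r_n$ and $R_{\rm opt}\le5r_n^2/n$, so that $R_{\rm eq}/R_{\rm opt}\ge n/(5r_n)$.

For general $T$ and $r>0$ put $\Psi:=n\psi(r)+d_r^2/n$. If $d_r\le r/2$, then $R_{\rm eq}\le n\psi(r-d_r)\le2\Psi$. If $d_r>r/2$, we use $R_{\rm eq}\le\Psi+d_r$. In this case $\Psi/d_r\ge r_n/(2n)$: the second term of $\Psi$ shows this when $2d_r\ge r_n$, and otherwise the first does, because then $r$ and $d_r$ are both below $r_n$. Hence $R_{\rm eq}/R_{\rm opt}\le3n/r_n$ for all $T$.

\begin{corollary}
In the setting of Theorem \ref{thm:game}, $\sup_{T\ge0}c_{\rm eq}/c_{\rm opt}$ lies between two positive universal multiples of $n/r_n$, whichever symmetric equilibria are selected.
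\end{corollary}

Fix $B$ and let $n\to\infty$. If $\E B^2<\infty$, then $r\psi(r)\to\E B^2$ as $r\to\infty$, so $n/r_n\sim(n/\E B^2)^{1/3}$. This order is reached when the offered work exceeds the opening hours by an amount of order $n^{2/3}$. If instead $\PP(B>s)$ is asymptotic to a positive multiple of $s^{-\nu}$ with $\nu\in(1,2)$, then $\psi(r)$ is of order $r^{1-\nu}$. The worst-case price of anarchy is then of order $n^{(\nu-1)/(\nu+1)}$.

\section{Special case: exponential service times}\label{sec:spec}
Let $B$ be exponential with mean $1$, and let customers arrive according to a Poisson process with locally integrable rate $\lambda(\cdot)$ and cumulative rate $\Lambda(\cdot)$. Let $Q(s)$ be the number of customers present at time $s$, with $Q(0)=0$, and put $q(s):=\E Q(s)$. The fluid flow approximation \cite{AG,WTB} of $q$ is the solution of
\begin{equation}\label{ffa}
\hat q\,'(s)=\lambda(s)-\frac{\hat q(s)}{1+\hat q(s)},\qquad\hat q(0)=0 .
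\end{equation}
Put $g(s)=\int_0^s(1+\hat q(r))^{-1}\dd r$. Then $\hat q(s)=\int_0^s{\rm e}^{-(g(s)-g(r))}\lambda(r)\dd r$ and $g(s)+\Lambda(s)-\hat q(s)=s$. When $\Lambda=nF$ this is \eqref{clock}, and $w=\hat q\circ t$. Theorem \ref{thm:mean} therefore bounds the error of \eqref{ffa} averaged over arrivals. For the average over time, the same two ideas give better constants. The potential-function estimates below resemble those used for speed scaling \cite{BCP}.

For the upper bound, write the arrival process as $\Pi(\Lambda(s))$, with $\Pi$ a unit Poisson process. Let $\tilde Q$ be the queue with the same service times and the delayed arrival process $\Pi(\Lambda(s)-\hat q(s))$, which has rate $\hat q/(1+\hat q)$. Its departures occur later, so $q\le\hat q+\E\tilde Q$. Define $f(0)=0$ and $f(k+1)-f(k)=(k+2)^2/2$. In state $k\ge1$ the drift of $f(\tilde Q)$ is
\[
k+\frac32-\frac{(k+2)^2}{2(1+\hat q)}\le k+\frac32-2(k+2)+2(1+\hat q)\le2\hat q-k,
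\]
and in state $0$ it is at most $2\hat q$. Dynkin's formula gives $\int_0^S\E\tilde Q\le2\int_0^S\hat q$ for every $S>0$.

For the lower bound, let $Q^\circ$ be an independent copy of $Q$ and put $z:=\E\max\{Q,Q^\circ\}$. The forward equations give $z'=\lambda-1+(\lambda+1)\PP(Q=Q^\circ)$. We have $\PP(Q=Q^\circ)\ge1-2q$. The third inequality of \eqref{psi}, used with a constant service time, also gives $\PP(Q=Q^\circ)\ge8/(9+18q)$. Using the former for $q\le1/6$ and the latter otherwise, we get $\PP(Q=Q^\circ)\ge1/(1+3q)$. With $\eta:=(\hat q-z)^+\le\hat q$ it follows that, almost everywhere on $\{\eta>0\}$,
\[
(1+\eta)^2\eta'\le(1+\eta)-\frac{(1+\eta)^2}{1+3q}\le3q-\eta .
\]
On $\{\eta=0\}$ we have $\eta'=0$ almost everywhere, so the outer inequality holds there too. Integrating it gives $\int_0^S\eta\le3\int_0^Sq$. Since $\hat q\le2q+\eta$, we obtain our last result.

\begin{proposition}
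For the initially empty {\rm M$_t$/M/1} queue with unit service rate, every locally integrable arrival rate and every $S>0$,
\[
\frac15\int_0^S\hat q(s)\dd s\le\int_0^S\E Q(s)\dd s\le3\int_0^S\hat q(s)\dd s .
\]
\end{proposition}

\end{document}
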